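# The Simple Capacity of Noiseless Group Testing: A Short Proof from One Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** For noiseless group testing with $c$ defectives and Bernoulli test designs, Laarhoven found that the simple capacity and the optimal inclusion probability are both $\frac{\ln 2}{c}+O(c^{-2})$. The joint capacity is therefore larger by a factor tending to $\log_2 e$. We give a short proof, including both error terms, by writing the mutual information exactly as an integral involving $\ln s\,\ln(1-s)$. The proof needs no asymptotic estimates of divergences and no case distinctions. It places the simple capacity between $\frac{\ln 2}{c}$ and $\frac{\ln 2}{c-1}$ for every $c\ge2$.

We then rederive Laarhoven's large-$c$ capacities for the coin-flip attack and, for odd $c$, majority and minority voting, with the attack known in advance. We also treat additive and dilution noise to first order in a small noise parameter, and correct three remainder terms.

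## I. Introduction

### A. Fingerprinting

A distributor can make copies of a work traceable by hiding a different binary word in each. A coalition of $c$ users may respond by assembling a new copy from pieces of their own [3]. Fingerprinting codes are designed so that the word in this forgery still identifies its makers.

### B. Group testing

In group testing [5], $c$ out of $n$ items are defective, and a test on a pool of items reports whether the pool contains a defective. When all pools are fixed beforehand, this is a fingerprinting problem. The word of an item lists the pools containing it, and the test results form the forgery.

### C. Model

We use the model of [1], in which the distributor knows both $c$ and the collusion channel.

*1) Encoder.* In each position, every user independently receives a $1$ with probability $p$, called the bias, and a $0$ with probability $q=1-p$. The colluders' symbols are $X_1,\dots,X_c$, and $Z=\sum_i X_i$.

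*2) Collusion channel.* The output $Y\in\{0,1\}$ satisfies $\mathbb P(Y=1\mid X_1,\dots,X_c)=\theta_Z$ for a vector $\boldsymbol\theta\in[0,1]^{c+1}$.

*3) Decoder.* A simple decoder judges each user from that user's word and the output. A joint decoder may use all words together.

We write $\lambda=\ln 2$. Let $I(p)$ be the mutual information between $X_1$ and $Y$, and $J(p)$ that between $Z$ and $Y$, both in nats. The simple and joint capacities, in bits, are
$$
C^s=\frac1\lambda\max_p I(p),\qquad C^j=\frac1{c\lambda}\max_p J(p).\tag{1}
$$
These are the quantities computed in [1], and we take (1) as their definition. Their coding interpretation is given in [2].

### D. Related work

Against an unknown attack, the capacity has order $c^{-2}$ [4], and Huang and Moulin [2] determined the constant. For noiseless group testing, the joint capacity $1/c$ is classical [6].

Simple decoding in group testing goes back to Malyutov and Mateev [7]. Scarlett and Cevher [8] give a modern treatment, in which $I(p)$ is evaluated asymptotically at the particular bias with $q^c=\frac12$. An efficiency of about $70\%$ is also familiar from single-user decoding on the OR multiple-access channel [10].

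Closest to this paper are two works that maximize over $p$. Laarhoven [1, Proposition 2 and Corollary 1] gives both the maximum and the maximizer as $\frac{\ln2}{c}+O(c^{-2})$. D'yachkov, Vorobyev, Polyanskii and Shchukin [9, Theorem 2, Claim 2] maximize the same function. They state the bound $C^s>\frac{\ln 2}{c}$ and both asymptotics with relative error $o(1)$.

The function $\ln s\,\ln(1-s)$ and its maximum at $s=\frac12$ are standard in the analysis of Bloom filters [11], and Topsøe [12] used this function to bound the binary entropy. We know of no earlier use of the exact identity (4) below.

### E. Contributions and outline

The main result of [1] is the simple capacity of the noiseless model, with its optimal bias and the resulting gap $\log_2e$. Theorem 1 and Corollary 1 prove it with explicit constants for all $c\ge2$. Their proofs use only elementary calculus and do not depend on the other results below.

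The rest of Section II (simple capacities) and Section III (joint capacities) cover the other channels in Table I, with their optimal biases. Section IV compares our proofs with those of [1], and Section V lists remaining questions. We do not revisit the results that [1] quotes from [2], its numerical study of threshold models, or its approximations to the optimal threshold bias.

**Table I.** Leading terms for large $c$ and small noise $r$, all stated in [1]. Here $h$ is the binary entropy in bits.

| Channel | $c\cdot C^s$ | $c\cdot C^j$ |
|---|---|---|
| All-1 attack, classical model | $\lambda$ | $1$ |
| Majority voting ($c$ odd) | $1/(\pi\lambda)$ | $1$ |
| Minority voting ($c$ odd) | $\lambda$ | $1$ |
| Coin-flip attack | $\lambda/4$ | $\log_2(5/4)$ |
| Additive noise | $\lambda-r$ | $1-\frac12h(r)$ |
| Dilution noise | $\lambda+\frac12r\ln r-\frac{1-\lambda}2r$ | $1-\frac\lambda2h(r)$ |

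## II. Simple capacities

Let $H(s)=-s\ln s-(1-s)\ln(1-s)$. With $a=\mathbb P(Y=1)$ and $a_i=\mathbb P(Y=1\mid X_1=i)$, we have
$$
I(p)=H(a)-pH(a_1)-qH(a_0).\tag{2}
$$
This function is continuous and nonnegative on $[0,1]$ and vanishes at both ends, so it attains its maximum in $(0,1)$.

### A. Fingerprinting

#### 1) All-1 attack

Here $\theta_0=0$ and $\theta_z=1$ for $z>0$.

**Theorem 1.** *For the all-1 attack with $c\ge2$, the simple capacity and every maximizing bias $p$ satisfy*
$$
\frac{\ln2}{c}\le C^s\le\frac{\ln 2}{c-1},\qquad
\frac{\ln2}{c}-\frac3{(c-1)^2}\le p\le\frac{\ln2}{c-1}.
$$
*In particular, both equal $\frac{\ln2}{c}+O(c^{-2})$.*

*Proof.* Let $\varphi(s)=\ln s\,\ln(1-s)$ on $(0,1)$. The logarithmic series gives
$$
\varphi'(s)=\frac{\ln(1-s)}s-\frac{\ln s}{1-s}=\sum_{k\ge1}\frac{(1-s)^k-s^k}{k+1}.\tag{3}
$$
The first term is $\frac12-s$, and all the others have the same sign. Hence $|\varphi'(s)|\ge|s-\frac12|$ and $0<\varphi(s)\le\varphi(\frac12)=\lambda^2<\frac12$.

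By (2), $I(p)=H(q^c)-qH(q^{c-1})$. This is the increment of $x\mapsto q^{c-x}H(q^x)$ over $[c-1,c]$. Since $H(s)-sH'(s)=-\ln(1-s)$, we obtain
$$
I(p)=\int_{c-1}^c q^{c-x}\ln q\,\ln(1-q^x)\,dx=\int_{c-1}^c q^{c-x}\varphi(q^x)\,\frac{dx}x.\tag{4}
$$

*The capacity.* The integrand is at most $\lambda^2/(c-1)$, which gives the upper bound. As a function of $s=q^x$, it is a positive multiple of the increasing function $-\ln(1-s)/s$, so it is smallest at $x=c$. Thus $I(p)\ge\varphi(q^c)/c$, and the choice $q^c=\frac12$ gives the lower bound.

*The bias.* At a maximizer, the $q$-derivative of (4) is zero. The $q$-derivative of the smooth integrand must then vanish at some $x\in[c-1,c]$. With $s=q^x$, this says
$$
-\varphi'(s)=\frac{c-x}{x}\cdot\frac{\varphi(s)}s .
$$
The right side is nonnegative, so $s\ge\frac12$ by (3). It is then at most $1/x$, so $s\le\frac12+\frac1x$. Hence $1\le2q^x\le e^{2/x}$, and $t=-\ln q$ lies between $\lambda/x-2/x^2$ and $\lambda/x$. The bounds on $p$ follow from $t-t^2/2\le p\le t$. ∎

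#### 2) Majority voting

Here $c$ is odd, $\theta_z=1$ for $z>c/2$, and $\theta_z=0$ otherwise. This attack needs a separate argument, which also locates the maximizer without asymptotics.

**Proposition 1.** *For majority voting with odd $c\ge3$, the unique maximizing bias is $p=\frac12$, and $C^s=\frac1{\pi c\ln2}+O(c^{-2})$.*

*Proof.* Since $I(p)=I(q)$, the first claim follows if $I'(p)>0$ for $p<\frac12$. Write $c=2m+1$ and $u=a_1-a_0=\binom{2m}m(pq)^m$. Differentiating the binomial tails gives $pa_1'=qa_0'=mu$, and so $a'=cu$. With $g(y)=-H'(y)=\ln\frac y{1-y}$, equation (2) yields
$$
I'(p)=\int_{a_0}^{a_1}g(y)\,dy+mu\,[g(a_0)+g(a_1)]-cu\,g(a).
$$
Integrating by parts twice,
$$
\int_{a_0}^{a_1}g(y)\,dy=\frac u2[g(a_0)+g(a_1)]-\frac12\int_{a_0}^{a_1}(y-a_0)(a_1-y)g''(y)\,dy .
$$
For $p<\frac12$ we have $a_0+a_1<1$, because this sum increases with $p$ and equals $1$ at $p=\frac12$. Also, $g''$ is increasing and $g''(1-y)=-g''(y)$. Pairing $y$ with $a_0+a_1-y$ therefore shows that the last integral is negative.

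Put $\mu(p)=pa_1/a=\mathbb E[Z\mid Z>c/2]/c$. By symmetry, $\mu(q)=q(1-a_0)/(1-a)$. Thus
$$
I'(p)>\frac{cu}2[g(a_0)+g(a_1)-2g(a)]=\frac{cu}2\ln\frac{\mu(p)(1-\mu(p))}{\mu(q)(1-\mu(q))}.
$$
The derivative of $c\mu$ with respect to $\ln(p/q)$ is $\operatorname{Var}(Z\mid Z>c/2)>0$. So $\frac12<\mu(p)<\mu(q)<1$, and the logarithm is positive.

At $p=\frac12$ we have $I=\lambda-H(\frac{1+u}2)=\frac{u^2}2+O(u^4)$. Stirling's formula gives $u^2=\frac2{\pi c}+O(c^{-2})$. ∎

#### 3) Nearby channels

The remaining simple capacities come from small changes to (4). We use three observations, writing $I_{\rm all1}$ for the function in (4).

**(a) Localization.** If $c\to\infty$ and $cI_{\rm all1}(p)\ge\lambda^2-o(1)$, then $cp\to\lambda$. Indeed, (4) gives an $x\in[c-1,c]$ with $\varphi(q^x)\ge(c-1)I_{\rm all1}(p)$, which forces $q^x\to\frac12$.

**(b) Smoothness.** Put $\varepsilon=1/c$ and $\nu=cp$. Substituting $x=c-v$ in (4) gives
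$$
cI_{\rm all1}(p)=\Phi(\nu,\varepsilon):=\int_0^1(1-\varepsilon\nu)^v\,\varphi\big((1-\varepsilon\nu)^{1/\varepsilon-v}\big)\frac{dv}{1-\varepsilon v}.
$$
This extends smoothly across $\varepsilon=0$, with $\Phi(\nu,0)=\varphi(e^{-\nu})$. At its maximizer $\nu=\lambda$, the latter function has second derivative $-2(1-\lambda)$.

**(c) Rare events.** If two channels differ only on a set of values of $Z$ with probability at most $\delta$, then their values of $I(p)$ differ by $O(\sqrt\delta)$. This holds because each joint or marginal probability of $(X_1,Y)$ changes by at most $\delta$, and $y\ln y$ is Hölder continuous with exponent $\frac12$ on $[0,1]$. The same bound holds for $J(p)=H(a)-\mathbb E H(\theta_Z)$.

We also need the standard fact that a nondegenerate maximum is stable under perturbation.

**Lemma 1.** *Let $F(\nu,w)$ be smooth near $(\nu_0,0)\in\mathbb R\times\mathbb R^k$, with $\partial_\nu F=0$ and $\partial_\nu^2F=-\kappa<0$ at that point. As $w\to0$ through some set, suppose that $f_w(\nu)=F(\nu,w)+O(|w|^4)$ uniformly near $\nu_0$, and that $f_w$ has a maximizer $\nu_w\to\nu_0$. Then*
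$$
\max f_w=F(\nu_0,w)+O(|w|^2),\qquad \nu_w=\nu_0+\frac{\partial_\nu F(\nu_0,w)}\kappa+O(|w|^2).
$$

*Proof.* For small $w$, we have $\partial_\nu^2F\le-\kappa/2$ on a fixed interval around $\nu_0$, and $\partial_\nu F(\nu_0,w)=O(|w|)$. So $F(\cdot,w)$ has a critical point $\nu^*=\nu_0+O(|w|)$. Taylor's formula gives $F(\nu^*,w)=F(\nu_0,w)+O(|w|^2)$ and
$$
0=\partial_\nu F(\nu_0,w)-\kappa(\nu^*-\nu_0)+O(|w|^2).
$$
Finally, $f_w(\nu_w)\ge f_w(\nu^*)$ implies $\frac\kappa4(\nu_w-\nu^*)^2\le F(\nu^*,w)-F(\nu_w,w)=O(|w|^4)$. ∎

#### 4) Minority voting

Here $c$ is odd, $\theta_z=1$ for $0<z<c/2$ and for $z=c$, and $\theta_z=0$ otherwise. This attack and the next are symmetric in the two symbols, so we may restrict to $p\le\frac12$.

**Proposition 2.** *For minority voting with odd $c$, both $C^s$ and every maximizing bias $p\le\frac12$ equal $\frac{\ln2}c+O(c^{-2})$.*

*Proof.* For $\frac14\le p\le\frac12$, the output is the negated majority except with probability at most $2(3/4)^c$. By (c) and Proposition 1, $cI(p)\le1/\pi+o(1)$ on this range.

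For $p\le\frac14$, the channel agrees with the all-1 attack unless $Z>c/2$. This event has probability at most $2^c(pq)^{c/2}\le(3/4)^{c/2}$, so $I-I_{\rm all1}$ is exponentially small.

Since $1/\pi<\lambda^2$, the maximizers lie in the second range for large $c$, and $cp\to\lambda$ by (a). Now apply Lemma 1 to $cI$, with $F=\Phi$ and $w=\varepsilon$. ∎

#### 5) Coin-flip attack

Here $\theta_0=0$, $\theta_c=1$, and $\theta_z=\frac12$ otherwise.

**Proposition 3.** *For the coin-flip attack, $C^s=\frac{\ln2}{4c}+O(c^{-2})$, and every maximizing bias $p\le\frac12$ equals $\frac{\ln 2}{2c}+O(c^{-2})$.*

*Proof.* By (c), replacing $\theta_c$ with $\frac12$ changes $I$ by an exponentially small amount for $p\le\frac12$. Let $G(s)=H(\frac{1-s}2)-\lambda$, so that $G(s)-sG'(s)=-\frac12\ln(1-s^2)$. As in (4), the modified mutual information is
$$
G(q^c)-qG(q^{c-1})=\frac14\int_{c-1}^cq^{c-x}\varphi(q^{2x})\,\frac{dx}x .
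$$
At $p=\lambda/(2c)$ this equals $(\lambda^2+o(1))/(4c)$. The argument of (a) then gives $cp\to\lambda/2$ at every maximizer. As in (b), $c$ times this expression is a smooth function $F(\nu,\varepsilon)$, with $F(\nu,0)=\frac14\varphi(e^{-2\nu})$. Apply Lemma 1 at $\nu_0=\lambda/2$. ∎

### B. Group testing

#### 1) Classical model

A noiseless test is positive exactly when $Z>0$, so its channel is the all-1 attack.

**Corollary 1.** *In noiseless group testing with $c\ge2$, the bounds of Theorem 1 hold, $C^j=1/c$, and*
$$
\Big(1-\frac1c\Big)\log_2e\le\frac{C^j}{C^s}\le\log_2e .
$$

*Proof.* As $Y$ is a function of $Z$, we have $J(p)=H(q^c)$. Its maximum is $\lambda$, attained at $p=1-2^{-1/c}$. Divide $C^j=1/c$ by the bounds of Theorem 1. ∎

#### 2) Additive noise

Here $\theta_0=r$ and $\theta_z=1$ for $z>0$. All expansions for noisy models hold as $c\to\infty$ and $r\downarrow0$, at any relative rate.

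**Proposition 4.** *For additive noise with large $c$ and small $r$, the simple capacity and every maximizing bias satisfy*
$$
cC^s=\lambda-r+O(r^2+c^{-1}),\qquad cp=\lambda+\frac{2\lambda-1}{2(1-\lambda)}\,r+O(r^2+c^{-1}).
$$

*Proof.* The computation leading to (4), with $s=(1-r)q^x$, gives
$$
I(p)=\int_{c-1}^cq^{c-x}\ln q\,\ln\big(1-(1-r)q^x\big)\,dx\le I_{\rm all1}(p).
$$
As in (b), $cI$ is smooth in $\nu=cp$ and $w=(\varepsilon,r)$. Its value at $\nu=\lambda$ tends to $\lambda^2$, so the maximizers satisfy $\nu\to\lambda$ by (a). At $\varepsilon=0$ it equals
$$
-\nu\ln\big(1-(1-r)e^{-\nu}\big)=\varphi(e^{-\nu})-\frac{r\nu}{e^\nu-1}+O(r^2).
$$
At $\nu=\lambda$, the term linear in $r$ has value $-\lambda r$ and $\nu$-derivative $(2\lambda-1)r$. Apply Lemma 1 with $\kappa=2(1-\lambda)$. ∎

#### 3) Dilution noise

Here $\theta_z=1-r^z$. From now on we write $\rho=r\ln r$.

**Proposition 5.** *For dilution noise with large $c$ and small $r$, the simple capacity and every maximizing bias satisfy, with errors $O(\rho^2+c^{-1})$,*
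$$
cC^s=\lambda+\frac{\rho-(1-\lambda)r}2,\qquad cp=\lambda+\frac\rho4+\frac{5\lambda-3\lambda^2-1}{4(1-\lambda)}\,r .
$$

*Proof.* Put $\nu=(1-r)cp$ and $y=(1-\nu/c)^{c-1}$. Then $1-a=(1-\nu/c)^c$, $1-a_0=y$ and $1-a_1=ry$. So (2) becomes
$$
cI=\Phi(\nu,\varepsilon)+\frac\nu{1-r}\,[rH(y)-H(ry)].
$$
The bracket equals $\rho y-r(1-y)\ln(1-y)+(1-ry)\ln(1-ry)$. Treating $\rho$ as an independent variable, we see that $cI$ is smooth in $\nu$ and $w=(\varepsilon,r,\rho)$. Its value at $\nu=\lambda$ tends to $\lambda^2$. Concavity gives $rH(y)\le H(ry)$, so the maximizers satisfy $\nu\to\lambda$ by (a).

At $\varepsilon=0$ we have $y=e^{-\nu}$, and the part of $cI$ linear in $(r,\rho)$ is
$$
\nu\,[(\rho-r)y-r(1-y)\ln(1-y)].
$$
At $\nu=\lambda$, this has value $\frac\lambda2[\rho-(1-\lambda)r]$ and $\nu$-derivative $\frac12[(1-\lambda)\rho+(\lambda^2+\lambda-1)r]$. Apply Lemma 1 with $\kappa=2(1-\lambda)$, and use $cp=\nu/(1-r)$. ∎

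## III. Joint capacities

We now maximize $J(p)=H(a)-\mathbb EH(\theta_Z)$. Two cases reduce to the classical calculation of the capacity of a Z-channel (see, e.g., [13]). Let $D$ be the binary relative entropy in nats. Expanding its definition gives
$$
H(\sigma)-\beta\sigma=\ln(1+e^{-\beta})-D\Big(\sigma\,\Big\|\,\frac1{1+e^\beta}\Big).\tag{5}
$$
Moreover $D(\sigma\|\tau)\ge2(\sigma-\tau)^2$, because $H''\le-4$.

### A. Fingerprinting

#### 1) Deterministic attacks

The argument of [1, Lemma 1] is already short, and we repeat it. If all $\theta_z\in\{0,1\}$, with $\theta_0=0$ and $\theta_c=1$, then $J=H(a)$ and $a$ runs continuously from $0$ to $1$. Hence $C^j=1/c$, attained exactly when $a=\frac12$. This covers the all-1 attack and threshold tests without a gap. It also covers majority and minority voting, where $p=\frac12$ is optimal by symmetry.

#### 2) Coin-flip attack

**Proposition 6.** *For the coin-flip attack, $C^j=\frac{\log_2(5/4)}c+O(c^{-2})$, and every maximizing bias $p\le\frac12$ equals $\frac{\ln(5/3)}c+O(c^{-2})$.*

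*Proof.* Replace $\theta_c$ with $\frac12$ as before. Up to an exponentially small error, $J$ is then (5) with $\sigma=(1-q^c)/2$ and $\beta=\ln4$. So, up to exponentially small errors, the maximum is $\ln\frac54$ and every maximizer has $\sigma=\frac15$, that is, $q^c=\frac35$. ∎

### B. Group testing

The classical model was handled in Corollary 1.

#### 1) Additive noise

**Proposition 7.** *For additive noise with $0<r<1$, put $\beta=H(r)/(1-r)$. The joint capacity and the maximizing bias are given by*
$$
cC^j=\log_2(1+e^{-\beta}),\qquad q^{-c}=(1-r)(1+e^\beta).
$$
*For large $c$ and small $r$, this gives $cC^j=1-\frac12h(r)+O(\rho^2)$ and $cp=\lambda-\frac12(r+\rho)+O(\rho^2+c^{-1})$.*

*Proof.* Here $J$ is exactly (5) with $\sigma=(1-r)q^c$. The divergence vanishes at the stated $q$, which lies in $(0,1)$ because $(1-r)e^\beta=r^{-r/(1-r)}>1$. The expansions follow from $H(r)=r-\rho+O(r^2)$ and
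$$
\ln(1+e^{\pm\beta})=\lambda\pm\frac\beta2+\frac{\beta^2}8+O(\beta^4).\qquad∎
$$

#### 2) Dilution noise

**Proposition 8.** *For dilution noise with large $c$ and small $r$, the joint capacity and every maximizing bias satisfy, with errors $O(\rho^2+c^{-1})$,*
$$
cC^j=1-\frac\lambda2h(r),\qquad cp=\lambda\Big(1+r-\frac{1-\lambda}2h(r)\Big).
$$

*Proof.* With $\nu=(1-r)cp$, we have
$$
J=H\big((1-\nu/c)^c\big)-\sum_{z\ge1}\mathbb P(Z=z)H(r^z).
$$
For $r\le\frac12$ the sum lies in $[0,H(r)]$, so the maximizers satisfy $\nu\to\lambda$.

Let $w=(\varepsilon,r,\rho)$. The terms with $z\ge4$ total at most $H(r^4)=O(|w|^4)$. Dropping them leaves a smooth function $F(\nu,w)$, because each remaining binomial probability is smooth in $(\nu,\varepsilon,r)$ and
$$
H(r^z)=-zr^{z-1}\rho-(1-r^z)\ln(1-r^z).
$$
At $\varepsilon=0$ we find $F=H(e^{-\nu})-(r-\rho)\nu e^{-\nu}+O(|w|^2)$. Lemma 1, with $\kappa=1$, gives $\max J=\lambda-\frac\lambda2(r-\rho)$ and $\nu=\lambda-\frac{1-\lambda}2(r-\rho)$, up to the stated errors. Finally, $r-\rho=\lambda h(r)+O(r^2)$. ∎

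## IV. Discussion

The proof of the main result in [1] splits $I(p)$ into two divergences and shows, through a chain of uniform estimates, that one is $O(c^{-2})$. It then differentiates the other, excludes the regimes $q^c\to0$ and $q^c\to1$, and solves a limiting transcendental equation. A bound on the size of the discarded term only locates the maximizer to within $O(c^{-3/2})$. To reach $O(c^{-2})$ by that route, one must also control how this term varies with $p$.

Identity (4) removes these steps because it discards nothing. It expresses $I(p)$ as an average, and the one series (3) bounds both the height and the critical points of every function being averaged. The resulting inequalities hold for each $c\ge2$.

Our remainders in Propositions 5, 7 and 8 are $O(r^2\ln^2r)$, where [1] states $O(r^2\ln r)$ or $O(r^2)$. For the capacities, this change is necessary. In Proposition 7, the term $\beta^2/8$ has order $\rho^2$. In the two dilution models, take $c\to\infty$ first. Then $F(\lambda,w)$ is affine in $\rho$, while moving $\nu$ from $\lambda$ to the maximizer adds $(1+o(1))\,(\partial_\nu F(\lambda,w))^2/(2\kappa)$, which has order $\rho^2$. All first-order coefficients agree with [1].

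## V. Open problems

### A. Threshold group testing

Numerical results in [1] suggest that the simple capacity of threshold tests without a gap decreases as the threshold moves from $1$ to $(c+1)/2$. Theorem 1 and Proposition 1 handle the two ends. Is there an analogue of (4) that explains the intermediate cases?

### B. Universal encoding

Laarhoven also asks for the capacities when $p$ is drawn from the arcsine distribution. Since (4) holds for every $p$, it can be averaged over any bias distribution. We have not pursued this here.
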